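# Path-following for Optimal Control of the Obstacle Problem: Localized Sign Conditions and Asymptotics for Regular Contact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the path generated by smoothed Moreau–Yosida regularization of an obstacle control problem near a strict local minimizer. Kunisch and Wachsmuth proved its uniqueness and differentiability under a second-order condition and a sign condition on the regularized adjoint states. For quadratic control costs and locally smooth data, we show that no sign is needed along smooth, nondegenerate parts of the contact set, provided a surface term is included in the second-order condition. If the whole contact set is of this kind and stays away from the boundary, quadratic growth alone yields a unique $C^1$ path. In that case $\|\dot u_c\|_{L^2}=o(c^{-3/2})$, and the value function satisfies $c^2\dot V(c)\to\Lambda$ and $c^3\ddot V(c)\to-2\Lambda$ with an explicit constant $\Lambda$.

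**Keywords.** Obstacle problem, optimal control, regularization, path-following, free boundary, value function.

# 1 Introduction, problem statement, regularization

This paper concerns the problem

$$\text{(P)}\qquad\begin{cases}\min\ g(y)+j(u)\quad\text{over }u\in L^2(\Omega),\text{ subject to}\\ Ay+\lambda=u,\quad y\le\psi,\quad\lambda\ge0,\quad\lambda(y-\psi)=0,\end{cases}$$

where $A$ is an elliptic operator. Under the hypotheses listed below, every control has a unique state $y(u)\in Y:=H^2(\Omega)\cap H_0^1(\Omega)$. We put $J(u)=g(y(u))+j(u)$ and fix a strict local minimizer $u^*$ of $J$, with state $y^*$ and multiplier $\lambda^*$. The gap and the contact set are

$$v^*=\psi-y^*,\qquad\mathcal C=\{x\in\Omega: v^*(x)=0\}.$$

**First order necessary condition**

By [9, 11], the function $p^*:=j'(u^*)$ belongs to $H_0^1(\Omega)\cap L^\infty(\Omega)$. With $\mu^*:=-g'(y^*)-A^*p^*$ one has

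$$\mu^*=0\text{ in }\Omega\setminus\mathcal C,\qquad p^*\ge0\text{ a.e. on }\mathcal C,\qquad\lambda^*p^*=0\text{ a.e. in }\Omega.\tag{1.1}$$

The regularized problem $(\mathrm P_c)$ replaces the constraint in (P) by equation (1.2a) below. Here $m_c$ is a smoothing of $\max(0,\cdot)$, and $0\le\bar\lambda\in L^\infty(\Omega)$ is a given shift, cf. [7, 8]. The optimality system is

$$Ay+m_c(\bar\lambda+c(y-\psi))=u,\tag{1.2a}$$
$$A^*p+c\,m_c'(\bar\lambda+c(y-\psi))\,p+g'(y)=0,\tag{1.2b}$$
$$j'(u)=p.\tag{1.2c}$$

Path-following methods of the type introduced in [5] trace solutions $(y_c,u_c,p_c)$ as $c\to\infty$. They select the next parameter from a model of the value function $V(c)=g(y_c)+j(u_c)$.

Kunisch and Wachsmuth [8, Theorems 2.4, 3.6, 4.2] proved that, for large $c$, the path of minimizers near $u^*$ is unique, Lipschitz on compact parameter sets, and differentiable. Besides a second-order condition at $u^*$, they assume

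$$p\ge0\quad\text{on }\{m_c''(\bar\lambda+c(y-\psi))>0\}\tag{1.3}$$

for all large $c$ and all controls near $u^*$. This permits them to discard the singular part of the Hessian. In their second numerical example, however, the computed adjoint state takes both signs on this set. They also prove $\dot V=O(1/c)$, observe $\dot V\sim c^{-2}$ and $\ddot V\sim c^{-3}$ numerically, and leave these orders open.

Schiela and Wachsmuth [14] later included control constraints and obtained sharp rates for the error in the control. Differentiability of the path is also treated in [10], for the purpose of a posteriori error estimation. Limits of the linearized regularized equations are studied in [1]. For (P) itself, Christof and Wachsmuth [3] relaxed the sign conditions in the sufficient optimality conditions of [9], and they pointed to the presence of additional curvature effects.

We improve the path theorem of [8] in three ways.

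1. The sign condition is needed only for solutions of (1.2), and only away from the *regular* part of $\mathcal C$ (Theorem 3.2). Regularity requires quadratic $j$, locally smooth data, constant $\bar\lambda$, $A\psi<0$ and a $C^{2,\alpha}$ free boundary. The regular part contributes a surface integral to the second-order condition. Taking it to be empty recovers the three theorems of [8].
2. Let $j$ be quadratic, $\bar\lambda$ constant, $g'$ bounded, and $\psi$ continuous and positive on $\partial\Omega$. Then the remaining sign condition holds automatically where $A\psi$ is uniformly positive. It also holds where $A\psi$ is uniformly negative and $p^*/v^*\to+\infty$. No smoothness of $\mathcal C$ is needed for this (Proposition 3.3).
3. If all of $\mathcal C$ is regular and $\psi$ is continuous and positive on $\partial\Omega$, then quadratic growth replaces both hypotheses of [8]. In this case the path is Lipschitz in $c^{-1/2}$ up to $c=\infty$, and we determine the limits of $c^2\dot V$ and $c^3\ddot V$ (Theorem 4.4).

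The main step is to approximate $p_c$ near the free boundary by a directional derivative of $\psi-y_c$. For this we adapt the directional monotonicity argument of free boundary theory, see [2] and [12, Chapter 4], and combine it with Bernstein's device of adding squares of derivatives to a barrier. Rellich's identity [13] then removes the singular coefficient from the Hessian.

Section 2 contains these estimates. Section 3 treats uniqueness and differentiability of the path, and Section 4 its asymptotics. Section 5 applies the results to the model function of [8] and gives an example in which (1.3) fails for all large $c$.

## Standing assumptions

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and sum over repeated indices.

(A.i) $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded $C^{1,1}$ domain or a bounded convex polygonal domain.

(A.ii) $Ay=-\partial_i(a_{ij}\partial_jy)+a_j\partial_jy+a_0y$, where $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ has ellipticity constant $\delta_0>0$, where $a_j,\partial_ja_j,a_0\in L^\infty(\Omega)$, and $a_0\ge0$. The form $a(v,w)=\langle Av,w\rangle$ is coercive on $H_0^1(\Omega)$.

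(A.iii) $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$, $\psi\ge0$ on $\partial\Omega$, and $F:=-A\psi\in L^\infty(\Omega)$.

(A.iv) $g,j:L^2(\Omega)\to\mathbb R$ are of class $C^2$, and $j''(u^*)$ is coercive.

Then $A,A^*:Y\to L^2(\Omega)$ are isomorphisms, $Y$ embeds compactly in $C(\bar\Omega)$, and $\psi\in W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$. We fix $\rho,\gamma>0$ such that, on $\mathcal B_\rho=\{\|u-u^*\|\le\rho\}$, we have $j''\ge\gamma$ and $u^*$ is the only minimizer of $J$.

## Assumptions on the smooth approximation of max

(B.i) $(c,x)\mapsto m_c(x)$ is of class $C^2$, and $m_c''\ge0$.

(B.ii) $m_c(x)=x^+$ for $|x|\ge1/(2c)$.

(B.iii) $c^2|\partial_cm_c|+c|\partial_cm_c'|+c^3|\partial_c^2m_c|$ is bounded.

It follows that

$$0\le m_c'\le1,\qquad x^+\le m_c(x)\le x^++\tfrac1{2c},\qquad|m_c(x)-xm_c'(x)|\le\tfrac1c.$$

All of (A) and (B) are among the hypotheses of the theorems quoted from [8].

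## 1.1 Preliminary results for the regularized problem

Given $c$ and $u$, let $y,p$ solve (1.2a), (1.2b), and put

$$s=\bar\lambda+c(y-\psi),\quad\sigma=-s/c,\quad\lambda=m_c(s),\quad b=c\,m_c'(s),\quad L=A+b,\quad L^*=A^*+b,$$
$$\mathcal N=\{|s|<1/(2c)\},\qquad\mathcal A=\{s\ge1/(2c)\}.$$

We abbreviate $m'=m_c'(s)$ and $m''=m_c''(s)$. An index $k$ refers to a pair $(c_k,u_k)$, and generic constants $C$ do not depend on $k$.

By the implicit function theorem in $Y$, the reduced functional $J_c(u)=g(y)+j(u)$ is $C^2$ in $(c,u)$. With $z=L^{-1}h$,

$$J_c'(u)=j'(u)-p,\qquad J_c''(u)(h,h)=j''(u)(h,h)+g''(y)(z,z)+\int_\Omega c^2m''p\,z^2.\tag{1.4}$$

We call $u$ *stationary* if $J_c'(u)=0$. Since $a$ is coercive, the weak comparison principle holds on subdomains for $L$, for $L^*$, and for $A$ plus a nondecreasing nonlinearity.

**Proposition 1.1.** *Let $w\in Y$ solve $Lw=h$ or $L^*w=h$. Then, with $C$ independent of $c$ and $u$,*

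$$\|w\|_{H^1}+\|w\|_{L^\infty}+\|bw\|_{L^1}\le C\|h\|.\tag{1.5}$$

*For concentric balls $B_r\subset B_{2r}\subset\Omega$,*

$$\sup_{B_r}w^\pm\le C\big(r^{-n/2}\|w^\pm\|_{L^2(B_{2r})}+r^{2-n/2}\|h\|\big).\tag{1.6}$$

*Proof.* We treat $L$; the proof for $L^*$ is the same. Testing with $w$ bounds the $H^1$ norm. Next test with $\max(-1,\min(1,w/\varepsilon))$, drop the nonnegative principal part, and let $\varepsilon\to0$. This bounds $\|bw\|_{L^1}$. The test functions $\phi\min(1,w^\pm/\varepsilon)$ with $\phi\ge0$ give $Aw^\pm\le|h|$ weakly. Hence $w^\pm\le A^{-1}|h|\le C\|h\|$, and (1.6) is the local bound for subsolutions [4, Theorem 8.17]. □

**Proposition 1.2.** *Let $c_k\to\infty$ and $u_k\rightharpoonup u$ in $L^2(\Omega)$. Then $y_k\to y(u)$ weakly in $Y$ and uniformly. If $(u_k)$ is bounded in $L^\infty(\Omega)$, then $s_k\le C$, $0\le\lambda_k\le C$, and $y_k\to y(u)$ in $C^1_{\rm loc}(\Omega)$.*

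*Proof.* Testing $A(y_k-\psi)+\lambda_k=u_k+F$ with $(y_k-\psi)^+$ gives $c_k\|(y_k-\psi)^+\|\le\|u_k+F\|$. Thus $\lambda_k$ is bounded in $L^2(\Omega)$ and $y_k$ is bounded in $Y$. Any weak limit $(y,\lambda)$ satisfies $y\le\psi$ and $\lambda\ge0$. Moreover, $\lambda_k$ eventually vanishes on $\{y\le\psi-\varepsilon\}$ for each $\varepsilon>0$. Hence $y=y(u)$.

If $|u_k+F|\le M$, testing with $(y_k-\psi-M/c_k)^+$ gives $c_k(y_k-\psi)\le M$. Interior $W^{2,q}$ estimates finish the proof. □

In particular, for $u=u^*$ there are $\varepsilon_k\to0$ such that

$$\mathcal N_k\cup\mathcal A_k\subset\{v^*\le\varepsilon_k\}.\tag{1.7}$$

# 2 Estimates near the contact set

**Definition 2.1.** A nonempty open set $U\subset\Omega$ is *regular* if the following hold.

(R.i) $j(u)=\frac\beta2\|u\|^2$ with $\beta>0$, the shift $\bar\lambda$ is constant on $U$, and $g'$ maps bounded subsets of $Y$ to bounded subsets of $L^\infty(U)$.

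(R.ii) $\nabla a_{ij}$, $a_j$, $a_0$ and $F$ are locally Lipschitz in $U$, and $F>0$ in $U$.

(R.iii) Near each point of $\Sigma:=U\cap\partial\mathcal C$, the set $\mathcal C$ is, in suitable coordinates, the closed subgraph of a $C^{2,\alpha}$ function, $0<\alpha<1$.

The condition on $g$ holds for $g(y)=\frac12\|y-y_d\|^2$ with bounded $y_d$. Throughout this section $U$ is regular.

On $\mathcal C\cap U$ we have $\lambda^*=u^*+F\ge F>0$ by (1.1). Therefore

$$p^*=u^*=0,\qquad\lambda^*=F\qquad\text{on }\mathcal C\cap U.$$

Boundary regularity [4, Chapters 6, 8, 9] shows that $p^*$ is $C^1$ up to $\Sigma$ in $U\setminus\mathcal C$. So $u^*$ is locally Lipschitz in $U$. Since $Av^*=-(u^*+F)$ in $U\setminus\mathcal C$, the function $v^*$ is $C^2$ up to $\Sigma$ there.

Let $\nu$ be the outer normal of $\mathcal C$. Normal derivatives are taken from $U\setminus\mathcal C$. On $\Sigma$ we put

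$$a_\nu=a_{ij}\nu_i\nu_j,\qquad\kappa=a_\nu\,\partial_\nu p^*/F.$$

As $v^*\in C^1(\Omega)$ is nonnegative, $\nabla v^*=0$ on $\mathcal C$. Hence $D^2v^*=(F/a_\nu)\,\nu\otimes\nu$ on $\Sigma$. With $d=\operatorname{dist}(x,\mathcal C)$ we obtain, as $x\to x_0\in\Sigma$,

$$p^*=\partial_\nu p^*(x_0)\,d+o(d),\qquad\nabla v^*=\Big(\frac F{a_\nu}\nu\Big)(x_0)\,d+o(d),\qquad v^*=O(d^2).\tag{2.1}$$

**Lemma 2.2.** *Let $c_k\to\infty$, and let $u_k\to u^*$ and $h_k\rightharpoonup h$ in $L^2(\Omega)$. Suppose $L_kw_k=h_k$ and $w_k\rightharpoonup w$ in $H_0^1(\Omega)$. Then $Aw=h$ in $\Omega\setminus\mathcal C$, and $w_k\to w$ locally uniformly there.*

*If $w=0$ on $\mathcal C\cap U$, then $w_k\to w$ locally uniformly in $U$ and in $H^1_{\rm loc}(U)$, and $b_kw_k^2\to0$ in $L^1_{\rm loc}(U)$. The same statements hold for the adjoint operators.*

*Proof.* The first assertion follows from (1.7) and interior $H^2$ estimates.

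Suppose $w=0$ on $\mathcal C\cap U$. Then $w$ has zero trace on $\Sigma$, so it is locally $H^2$ up to $\Sigma$ in $U\setminus\mathcal C$. In particular it is continuous in $U$. For $x_0\in\mathcal C\cap U$, (1.6) gives

$$\limsup_k\sup_{B_r(x_0)}|w_k|\le C\Big(\sup_{B_{2r}(x_0)}|w|+r^{1/2}\Big),$$

and the right side tends to zero with $r$. A covering argument yields locally uniform convergence in $U$.

Since $b_kw_k$ is bounded in $L^1$, (1.7) now gives $b_kw_k^2\to0$ in $L^1_{\rm loc}(U)$. For $\phi\in C_c^\infty(U)$ we also get

$$a(w_k,\phi^2(w_k-w))=\int(h_k-b_kw_k)\,\phi^2(w_k-w)\to0.$$

Subtracting $a(w,\phi^2(w_k-w))\to0$ and using ellipticity gives $\|\phi\nabla(w_k-w)\|\to0$. □

In $U$, with $F_k=u_k+F+a_0\bar\lambda/c_k$, the state equation yields

$$A\sigma_k-m_{c_k}(-c_k\sigma_k)=-F_k,\qquad|L_k\sigma_k+F_k|\le1/c_k.\tag{2.2}$$

**Lemma 2.3.** *Let $c_k\to\infty$, and let $u_k\to u^*$ in $L^2(\Omega)$ and locally uniformly in $U$. Then $s_k\to F$ locally uniformly in $U\cap\operatorname{int}\mathcal C$. Consequently $\lambda_k\to F\mathbf 1_{\mathcal C}$ and $m_k'\to\mathbf 1_{\mathcal C}$ a.e. in $U$, and every limit $w$ in Lemma 2.2 vanishes on $\mathcal C\cap U$.*

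*Proof.* Let $x_0\in U\cap\operatorname{int}\mathcal C$ and $0<\varepsilon<F(x_0)/2$. Choose $\bar B_{2r}(x_0)\subset\mathcal C\cap U$ on which $|F_k-F(x_0)|\le\varepsilon$ for large $k$. For $x_1\in B_r(x_0)$ put

$$\overline\sigma=-\frac{F(x_0)-2\varepsilon}{c_k}+\eta|x-x_1|^2,\qquad\underline\sigma=-\frac{F(x_0)+2\varepsilon}{c_k}-\eta|x-x_1|^2.$$

For small fixed $\eta>0$ and large $k$ we have $|A\overline\sigma|,|A\underline\sigma|\le\varepsilon$. These functions are then a supersolution and a subsolution of the equation in (2.2). As $\sigma_k\to0$ uniformly on $B_{2r}(x_0)$, they enclose $\sigma_k$ on $\partial B_r(x_1)$ for large $k$. Comparison gives $|s_k(x_1)-F(x_0)|\le2\varepsilon$.

The remaining claims follow from (1.7) and $\int b_kw_k^2\le C$. □

We call $(c_k,u_k)$ *admissible* if:

- $c_k\to\infty$, $u_k\to u^*$ in $L^2(\Omega)$, and $(u_k)$ is bounded in $L^\infty(\Omega)$;
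- $u_k\to u^*$ and $p_k\to p^*$ locally uniformly in $U$;
- $|\nabla u_k|\le C(1+|\nabla p_k|)$ on each compact subset of $U$.

Stationary controls with $c_k\to\infty$ and $u_k\to u^*$ are admissible. Indeed, $\beta u_k=p_k$, and Proposition 1.1 and Lemma 2.2 apply to $p_k$.

**Lemma 2.4.** *Let $(c_k,u_k)$ be admissible, $x_0\in\mathcal C\cap U$, $e_0\in\mathbb R$ and $e\in\mathbb R^n$. If $x_0\in\Sigma$, assume $e_0\kappa(x_0)+e\cdot\nu(x_0)>0$. Then there are $r,K>0$ such that, for large $k$,*

$$e_0p_k+e\cdot\nabla\sigma_k\ge K\sigma_k+1/c_k\quad\text{in }B_r(x_0).$$

*Proof.* We omit the index $k$ except in $F_k$. Fix a ball $B\Subset U$ about $x_0$ and $\delta>0$ such that $-L\sigma\ge\delta$ in $B$ for large $k$. This is possible by (2.2). On $B$ the functions $p,\sigma,\nabla\sigma$ are bounded uniformly in $k$.

In nondivergence form, $A$ has locally Lipschitz coefficients. For each $k$ we have $p\in W^{2,q}_{\rm loc}(U)$ and $\sigma\in W^{3,q}_{\rm loc}(U)$ for all $q<\infty$, see [4, Theorem 9.19]. Put

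$$w=e_0p+e\cdot\nabla\sigma,\qquad P=p^2+|\nabla\sigma|^2,\qquad E^2=|\nabla p|^2+|D^2\sigma|^2.$$

Differentiating (2.2) gives $|L\partial_l\sigma+\partial_lF_k|\le C(1+|D^2\sigma|)$. Moreover, $Lp=-g'(y)+2a_j\partial_jp+(\partial_ja_j)p$. By admissibility,

$$|Lp|+|L\partial_l\sigma|\le C(1+E),\qquad l=1,\dots,n.$$

Apply the identity

$$-L(\phi^2)=-2\phi L\phi+2a_{ij}\partial_i\phi\,\partial_j\phi+(a_0+b)\phi^2$$

to $\phi=p$ and $\phi=\partial_l\sigma$. It follows that

$$L(w-P)\ge2\delta_0E^2-C(1+E)\ge-C.$$

Since $0\le b\le c$, we also have $L(|x-x_1|^2-1/c)\ge-C$ for $x_1\in B$. Thus there is $K$, independent of $k$ and $x_1$, such that

$$\Phi=w-P-K\sigma+|x-x_1|^2-1/c$$

satisfies $L\Phi\ge0$ in $B$.

The functions $w-P-K\sigma$ converge uniformly on $B$ to

$$\Phi^*=e_0p^*+e\cdot\nabla v^*-(p^*)^2-|\nabla v^*|^2-Kv^*,$$

which vanishes on $\mathcal C$. If $x_0\in\Sigma$, then (2.1) gives

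$$\Phi^*=\Big(\frac F{a_\nu}(e_0\kappa+e\cdot\nu)\Big)(x_0)\,d+o(d).$$

Whether $x_0$ lies on $\Sigma$ or in the interior of $\mathcal C$, we therefore have $\Phi^*\ge0$ on some $B_{2r}(x_0)\subset B$. For large $k$ and all $x_1\in B_r(x_0)$, this gives $\Phi\ge r^2/2$ on $\partial B_r(x_1)$. Comparison yields $\Phi(x_1)\ge0$, and $P\ge0$ gives the claim. □

**Lemma 2.5.** *Let $(c_k,u_k)$ be admissible and $D\subset U$ compact. There is $\xi_0\in C_c^\infty(U)^n$ such that, on $(\mathcal N_k\cup\mathcal A_k)\cap D$ and for large $k$,*

$$|p_k|+|\nabla\sigma_k|\le\xi_0\cdot\nabla\sigma_k+\frac C{c_k}\mathbf 1_{\mathcal A_k}.\tag{2.3}$$

*For each $\varepsilon>0$ there is $\xi\in C_c^\infty(U)^n$ with $|\xi\cdot\nu-\kappa|\le\varepsilon$ on $\Sigma\cap D$ such that, on the same sets and for large $k$,*

$$|p_k-\xi\cdot\nabla\sigma_k|\le\varepsilon|\nabla\sigma_k|+\frac{C_\varepsilon}{c_k}\mathbf 1_{\mathcal A_k}.\tag{2.4}$$

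*Proof.* We have $|\sigma_k|\le1/(2c_k^2)$ on $\mathcal N_k$ and $\sigma_k\ge-C/c_k$ everywhere. On $\mathcal N_k\cup\mathcal A_k$, the lower bound in Lemma 2.4 is thus at least $-Cc_k^{-1}\mathbf 1_{\mathcal A_k}$ for large $k$.

At an interior point of $\mathcal C$, apply that lemma to $\pm p_k$ and $\pm\partial_l\sigma_k$. Both inequalities follow locally with zero vector fields, on a ball that does not meet $\Sigma$.

At $x_0\in\Sigma$ write $\nu_0=\nu(x_0)$, $\kappa_0=\kappa(x_0)$ and $N=2+|\kappa_0|$. Apply the lemma to

$$N\partial_{\nu_0}\sigma_k\pm p_k,\qquad N\partial_{\nu_0}\sigma_k\pm\partial_l\sigma_k,\qquad\varepsilon\partial_{\nu_0}\sigma_k\pm(p_k-\kappa_0\partial_{\nu_0}\sigma_k).$$

This gives (2.3) locally with $\xi_0=(n+1)N\nu_0$, and (2.4) locally with $\xi=\kappa_0\nu_0$. For the latter, shrink the ball so that $|\xi\cdot\nu-\kappa|\le\varepsilon$ on its intersection with $\Sigma$.

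All these inequalities are preserved under convex combinations of the fields. For each of (2.3) and (2.4), take a finite partition of unity on a neighborhood of $\mathcal C\cap D$. By (1.7), this neighborhood eventually contains $(\mathcal N_k\cup\mathcal A_k)\cap D$. □

For $\xi\in C_c^\infty(U)^n$ define the continuous quadratic form on $H^1$

$$R_\xi(z)=\int 2a_{ij}\partial_jz\,\partial_i\xi\cdot\nabla z-\operatorname{div}(a_{ij}\xi)\,\partial_iz\,\partial_jz+2(a_j\partial_jz+a_0z)\,\xi\cdot\nabla z.$$

Two integrations by parts give Rellich's identity

$$2\int Az\;\xi\cdot\nabla z=R_\xi(z),\qquad z\in H^2(\Omega).\tag{2.5}$$

Suppose instead that $z\in H^1(\Omega)$ vanishes on $\mathcal C\cap U$ and is locally $H^2$ up to $\Sigma$ in $U\setminus\mathcal C$. Then $\nabla z=(\partial_\nu z)\nu$ on $\Sigma$, and the same computation gives

$$2\int_{U\setminus\mathcal C}Az\;\xi\cdot\nabla z=R_\xi(z)+\int_\Sigma a_\nu(\xi\cdot\nu)(\partial_\nu z)^2.\tag{2.6}$$

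**Proposition 2.6.** *Let $(c_k,u_k)$ be admissible and $0\le\chi\in C_c^\infty(U)$. For large $k$ and all $h\in L^2(\Omega)$,*

$$\int\chi\,c_k^2m_k''\,|\nabla\sigma_k|\,(L_k^{-1}h)^2\le C\|h\|^2.\tag{2.7}$$

*If $h_k\rightharpoonup h$ in $L^2(\Omega)$ and $z_k=L_k^{-1}h_k\rightharpoonup z$ in $H_0^1(\Omega)$, then*

$$\int\chi\,c_k^2m_k''\,p_kz_k^2\to\int_\Sigma\chi\,a_\nu\kappa\,(\partial_\nu z)^2.\tag{2.8}$$

*Proof.* In $U$ we have $c_k^2m_k''\nabla\sigma_k=-\nabla b_k$. Integrate by parts and use $b_kz_k=h_k-Az_k$ and (2.5). For every $\xi\in C_c^\infty(U)^n$ this gives

$$\int c_k^2m_k''(\xi\cdot\nabla\sigma_k)z_k^2=\int b_kz_k^2\operatorname{div}\xi+2\int h_k\,\xi\cdot\nabla z_k-R_\xi(z_k).\tag{2.9}$$

By (1.5), the right side is bounded by $C_\xi\|h_k\|^2$. Take $D=\operatorname{supp}\chi$ in Lemma 2.5 and use the field $\chi\xi_0$. Since $m_k''$ vanishes outside $\mathcal N_k$, we obtain (2.7).

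By Lemmas 2.2 and 2.3 and by (2.6), the right side of (2.9) converges to $\int_\Sigma a_\nu(\xi\cdot\nu)(\partial_\nu z)^2$. Apply this to $\chi\xi$, with $\xi$ from (2.4). By (2.7), replacing $\xi\cdot\nabla\sigma_k$ by $p_k$ changes the integral by at most $C\varepsilon$, with $C$ independent of $\varepsilon$. The same holds for replacing $\xi\cdot\nu$ by $\kappa$ in the limit. Let $\varepsilon\to0$. □

# 3 Uniqueness and differentiability of the path

Let $U$ be regular or empty. Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, where $\chi=0$ if $U=\emptyset$. Define

$$Q(z,h)=j''(u^*)(h,h)+g''(y^*)(z,z)+\int_\Sigma\chi\,a_\nu\kappa\,(\partial_\nu z)^2.$$

**Assumption C.** *We have $Q(z,h)>0$ for all $(z,h)\in H_0^1(\Omega)\times L^2(\Omega)$ with $h\ne0$ and*

$$\begin{gathered}j'(u^*)h+g'(y^*)z=0,\qquad\langle h-Az,z\rangle\ge0,\\ Az=h\text{ in }\Omega\setminus\mathcal C,\qquad z=0\text{ on }\mathcal C\cap U.\end{gathered}\tag{3.1}$$

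**Assumption S.** *There are $\rho_1,C_1>0$ such that every solution of (1.2) with $c>C_1$ and $\|u-u^*\|<\rho_1$ satisfies $p\ge0$ a.e. on $\{m''>0\}\cap\{\chi<1\}$.*

For $U=\emptyset$, these follow from Assumptions 1 and 2 of [8], respectively.

**Lemma 3.1.** *Under Assumptions C and S there are $\rho_2\in(0,\rho)$ and $C_2,\gamma_1>0$ such that*

$$J_c''(u)(h,h)\ge\gamma_1\|h\|^2\qquad\text{for all }h\in L^2(\Omega),\tag{3.2}$$

*whenever $c>C_2$ and $u\in\mathcal B_{\rho_2}$ is stationary.*

*Proof.* Otherwise there are $c_k\to\infty$, stationary $u_k\to u^*$, and $\|h_k\|=1$ with $J_{c_k}''(u_k)(h_k,h_k)\le1/k$. Along a subsequence, $h_k\rightharpoonup h$ and $z_k=L_k^{-1}h_k\rightharpoonup z$.

Passing to the limit in

$$j'(u_k)h_k+g'(y_k)z_k=0,\qquad a(z_k,z_k)\le(h_k,z_k)$$

gives the first line of (3.1). The second follows from (1.7) and, if $U\neq\emptyset$, Lemma 2.3.

Split the integral in (1.4) using $\chi$ and $1-\chi$. Proposition 2.6 applies to the first part, and the second is nonnegative by Assumption S. Hence

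$$0\ge\liminf_kj''(u^*)(h_k,h_k)+g''(y^*)(z,z)+\int_\Sigma\chi\,a_\nu\kappa(\partial_\nu z)^2\ge Q(z,h).$$

Assumption C forces $h=0$, and then $z=0$ by (3.1). The first inequality now gives $0\ge\gamma$, a contradiction. □

The lemma gives no information on the Hessian between two stationary points. We therefore obtain uniqueness from the gradient flow.

**Theorem 3.2.** *Let Assumptions C and S hold. There are $\rho_3,C_3>0$ such that, for $c>C_3$, system (1.2) has exactly one solution $(y_c,u_c,p_c)$ with $\|u_c-u^*\|<\rho_3$. The control $u_c$ is the unique minimizer of $J_c$ on $\mathcal B_\rho$, satisfies (3.2), and converges to $u^*$ as $c\to\infty$. The path*

$$c\mapsto(y_c,u_c,p_c)\in Y\times L^2(\Omega)\times Y$$

*is continuously differentiable on $(C_3,\infty)$, and $V$ is of class $C^2$ there.*

*Proof.* We first claim that, for every $r\in(0,\rho]$,

$$\liminf_{c\to\infty}\ \inf_{r\le\|u-u^*\|\le\rho}J_c(u)>J(u^*).\tag{3.3}$$

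If not, there are $c_k\to\infty$ and $u_k\rightharpoonup\bar u$, with $u_k$ in this annulus and $\limsup J_{c_k}(u_k)\le J(u^*)$. Proposition 1.2 and convexity of $j$ on $\mathcal B_\rho$ give $J(\bar u)\le J(u^*)$. Thus $\bar u=u^*$ and $j(u_k)\to j(u^*)$. Since $j''\ge\gamma$, we get $u_k\to u^*$, which is impossible.

Proposition 1.2 also gives $J_c(u)\to J(u^*)$ as $(c,u)\to(\infty,u^*)$. So there is $\rho_3<\rho_2$ such that, for large $c$,

$$\sup_{\mathcal B_{\rho_3}}J_c<\inf_{\rho_2\le\|u-u^*\|\le\rho}J_c.\tag{3.4}$$

Minimizers of $J_c$ on $\mathcal B_\rho$ exist by weak lower semicontinuity. By (3.3) they converge to $u^*$. For large $c$ they lie in the interior of $\mathcal B_{\rho_3}$ and are stationary.

Fix such a $c>C_2$, and consider the flow $du/d\tau=-J_c'(u)$ starting in $\mathcal B_{\rho_3}$. By (3.4), trajectories remain in $\mathcal B_{\rho_2}$. The energy identity bounds $\int\|J_c'(u)\|^2d\tau$. Hence they exist for all times, and $J_c'(u(\tau_i))\to0$ along some sequence $\tau_i\to\infty$.

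The associated adjoint states are bounded in $H_0^1(\Omega)$. Thus $j'(u(\tau_i))$ converges in $L^2(\Omega)$ along a subsequence. As $j'$ is strongly monotone on $\mathcal B_\rho$, that subsequence of controls converges to a stationary point in $\mathcal B_{\rho_2}$. By (3.2), $J_c$ is uniformly convex near this point, so the point attracts a neighborhood of itself. In particular, the whole trajectory converges to it.

The connected set $\mathcal B_{\rho_3}$ is therefore covered by disjoint, relatively open basins of attraction. Only one of them can be nonempty. Every stationary point in $\mathcal B_{\rho_3}$ lies in its own basin, so there is exactly one.

Finally, (3.2) and the implicit function theorem give a local $C^1$ branch of solutions of $J_c'(u)=0$ through each $u_c$. By uniqueness this branch is the path. The claims for $y_c$, $p_c$ and $\dot V(c)=\partial_cJ_c(u_c)$ follow. □

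Assumption S can often be verified from the data and the limit solution, without smoothness of $\mathcal C$. For this we suppose

$$\psi\in C(\bar\Omega),\qquad\psi>0\text{ on }\partial\Omega.\tag{3.5}$$

Then $\mathcal C$ is compact, and the sets in (1.7) eventually lie in any given neighborhood of $\mathcal C$.

**Proposition 3.3.** *Let (3.5) hold, and let (R.i) hold on a neighborhood of $\mathcal C$. Assumption S is satisfied if every $x_0\in\mathcal C$ has one of the following properties:*

*(i) $\chi=1$ near $x_0$;*

*(ii) $A\psi\ge\delta>0$ near $x_0$;*

*(iii) $A\psi\le-\delta<0$ near $x_0$, and for each $K>0$ one has $p^*\ge Kv^*$ a.e. in some neighborhood of $x_0$.*

*Proof.* Let $c_k\to\infty$, and let $u_k\to u^*$ be stationary. By compactness of $\mathcal C$, it suffices to show in cases (ii) and (iii) that $p_k\ge0$ on $\mathcal N_k\cap B_r(x_0)$ for some $r$ and all large $k$. We omit the index $k$.

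The controls $u=p/\beta$ are uniformly bounded. Hence $\sigma\ge-C/c$, and $\sigma\to v^*$ in $C^1$ near $x_0$. The operator $L-L^*$ has order one and bounded coefficients independent of $k$, while $v^*$ and $\nabla v^*$ vanish at $x_0$. By (2.2), which only uses constancy of $\bar\lambda$, we can choose $r$ so that

$$|L^*\sigma-A\psi+u|\le\delta/2\quad\text{in }B_{2r}(x_0)$$

for large $k$. Let $x_1\in B_r(x_0)$.

In case (ii), fix $N$ with $Nr^2\ge1+\sup_k\|p_k\|_{L^\infty}$, and put

$$\Phi=p+K\sigma+N|x-x_1|^2-1/c.$$

We have $L^*(\Phi-K\sigma)\ge-C_N$, and we choose $K=4C_N/\delta$. On $\{\Phi<0\}$ one has $\beta u=p\le(1+CK)/c$. For large $k$ it follows that $L^*\sigma\ge\delta/4$, and hence $L^*\Phi\ge0$, on this set. Also $\Phi>0$ on $\partial B_r(x_1)$. Testing with $\Phi^-$ on $B_r(x_1)$ gives $\Phi(x_1)\ge0$.

In case (iii), $p^*\ge0$ near $x_0$. By (1.6), $p^-\to0$ uniformly near $x_0$. After decreasing $r$, we thus have $-L^*\sigma\ge\delta/4$ in $B_{2r}(x_0)$ for large $k$. Fix $K$ so large that

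$$\Phi=p-K\sigma+|x-x_1|^2-1/c$$

satisfies $L^*\Phi\ge0$. Decrease $r$ again so that $p^*\ge Kv^*$ near $\bar B_{2r}(x_0)$.

Let $\varepsilon>0$. On the part of this ball where $v^*\ge\varepsilon$, we have $p\to p^*$ uniformly by (1.7) and interior estimates. On the rest, $p-K\sigma\ge-K\varepsilon-o(1)$. Taking $K\varepsilon<r^2$ gives $\Phi>0$ on $\partial B_r(x_1)$ for large $k$. Again $\Phi(x_1)\ge0$.

In both cases $p\ge1/c-K|\sigma|$ in $B_r(x_0)$. This is positive on $\mathcal N$ for large $k$. □

**Corollary 3.4.** *Let (3.5) hold and let $g$ be convex. Suppose (R.i) and $A\psi\ge\delta>0$ hold near $\mathcal C$. Then the conclusions of Theorem 3.2 hold.*

*Proof.* Take $U=\emptyset$. Then $Q(z,h)\ge\beta\|h\|^2$, and Proposition 3.3 applies. □

For $A=-\Delta$, unique solvability of (P) itself for such obstacles is due to [3].

# 4 Asymptotics of the path and the value function

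Throughout this section we impose the following hypothesis.

**Assumption R.** *Condition (3.5) holds, $\mathcal C$ is contained in a regular set $U$, and there is $\gamma_0>0$ such that*

$$J(u)\ge J(u^*)+\gamma_0\|u-u^*\|^2\quad\text{for all }u\text{ near }u^*.\tag{4.1}$$

Choose $\chi=1$ on a compact neighborhood $D\subset U$ of $\mathcal C$. Assumption S then holds by (1.7).

**Lemma 4.1.** *Assumption R implies Assumption C.*

*Proof.* For $h\in L^2(\Omega)$ let $z_h\in H_0^1(\Omega\setminus\mathcal C)$ solve $Az_h=h$ in $\Omega\setminus\mathcal C$, and extend it by zero. Every pair satisfying (3.1) has $z=z_h$. By $H^2$ regularity near $\Sigma$, the map $h\mapsto Q(z_h,h)$ is continuous. It suffices to prove $Q(z_h,h)\ge\gamma_0\|h\|^2$ for $h\in C_c^\infty(\Omega)$.

Let $\tau_k\downarrow0$. By (4.1) and Proposition 1.2, we can choose $c_k\ge k$ such that, for large $k$,

$$J_{c_k}(u^*+\tau_kh)+J_{c_k}(u^*-\tau_kh)-2J_{c_k}(u^*)\ge\gamma_0\tau_k^2\|h\|^2.$$

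Hence $J_{c_k}''(u_k)(h,h)\ge\gamma_0\|h\|^2$ at some $u_k=u^*+\tau_k'h$ with $|\tau_k'|\le\tau_k$.

By Lemmas 2.2 and 2.3, every weak limit of $p_k$ vanishes on $\mathcal C$ and solves $A^*p=-g'(y^*)$ outside $\mathcal C$. It therefore equals $p^*$, and $p_k\to p^*$ locally uniformly in $U$. Since $u^*$ is locally Lipschitz in $U$, the sequence is admissible. In the same way $L_k^{-1}h\rightharpoonup z_h$. Proposition 2.6 gives $J_{c_k}''(u_k)(h,h)\to Q(z_h,h)$. □

Theorem 3.2 thus applies. To compute limits along the path, we fix an arbitrary sequence $c\to\infty$ with $u=u_c$ and omit indices. This sequence is admissible, and eventually $\mathcal N\cup\mathcal A\subset D$.

**Lemma 4.2.** *For large $c$,*

$$\int(b+cm'')|\nabla\sigma|\le C,\qquad\int_{\mathcal N}|p|\le\frac C{c^2},\qquad|\nabla\sigma|\le\frac C{\sqrt c}\ \text{ on }\mathcal N\cup\mathcal A.\tag{4.2}$$

*Proof.* In $U$ we have

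$$b\nabla\sigma=-m'\nabla s=-\nabla\lambda,\qquad cm''\nabla\sigma=-\nabla m'.\tag{4.3}$$

By (2.3), the first integral is at most $\int(\lambda+m')\operatorname{div}\xi_0+C\le C$.

Let $T$ be truncation at $\pm1/(2c^2)$. Again by (2.3),

$$\int_{\mathcal N}|p|\le\int\xi_0\cdot\nabla T(\sigma)=-\int T(\sigma)\operatorname{div}\xi_0\le Cc^{-2}.$$

Finally let $x_1\in\mathcal N\cup\mathcal A$. For suitable $C$, the function $\sigma+C/c$ is nonnegative and is $O(1/c)$ at $x_1$. Its image under $A$ is uniformly bounded in $U$. The inhomogeneous Harnack inequality [4, Theorems 8.17, 8.18] gives $|\sigma|\le C/c$ on the ball of radius $c^{-1/2}$ about $x_1$. The rescaled interior $W^{2,q}$ estimate with $q>n$ yields $|\nabla\sigma(x_1)|\le Cc^{-1/2}$. □

Let $\partial_t=c\,\partial_c$ denote differentiation with the control held fixed. Put

$$\zeta=\partial_ty,\qquad\theta=s-\bar\lambda,\qquad Z=\partial_ts=\theta+c\zeta.$$

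Let $r_1,r_2,r_3$ be the functions $c\partial_cm_c$, $c\partial_cm_c'$ and $(c\partial_c)^2m_c$, evaluated at $s$. They vanish outside $\mathcal N$, and $c|r_1|+|r_2|+c|r_3|\le C$ by (B.iii). Differentiating the state equation gives

$$-A\zeta=m'Z+r_1,\qquad\text{that is,}\qquad L\zeta=-m'\theta-r_1.\tag{4.4}$$

Furthermore,

$$\partial_tb=cm''Z+b+cr_2,\qquad-L\partial_t\zeta=m''Z^2+m'(2Z-\theta)+2r_2Z+r_3.$$

With $z=L^{-1}h$, the adjoint equation now yields

$$c\,\partial_tJ_c=\int p\,(b\theta+cr_1),\tag{4.5}$$
$$\partial_tJ_c'\,h=g''(y)(\zeta,z)+\int pz\,(cm''Z+b+cr_2),\tag{4.6}$$
$$c\,\partial_t^2J_c=c\,g''(y)(\zeta,\zeta)+\int p\,(cm''Z^2+2bZ-b\theta+2cr_2Z+cr_3).\tag{4.7}$$

**Lemma 4.3.** *We have $|\zeta|\le C/c$ in $\Omega$, $|Z|\le C$ on $\mathcal N\cup\mathcal A$, and*

$$\int m'Z^2+c\|\zeta\|_{H^1}^2\to0.\tag{4.8}$$

*Proof.* The function $\theta$ is bounded on $\mathcal N\cup\mathcal A$, so $|L\zeta|\le C(b+1)/c$. Since $L(1+A^{-1}1)\ge b+1$, comparison proves the two bounds.

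By (4.4), $A\zeta$ is bounded in $L^\infty(\Omega)$ and vanishes outside $\mathcal N\cup\mathcal A$. As $\zeta\to0$, we have $A\zeta\rightharpoonup0$ in $L^2(\Omega)$. By Lemma 2.3, $\theta\mathbf 1_{\mathcal N\cup\mathcal A}$ converges strongly in $L^2(\Omega)$. Multiplying (4.4) by $Z$ gives

$$\int m'Z^2+c\,a(\zeta,\zeta)=-\int_{\mathcal N\cup\mathcal A}\theta\,A\zeta-\int r_1Z\to0.\qquad\square$$

**Theorem 4.4.** *Let Assumption R hold. Then the conclusions of Theorem 3.2 hold, and*

$$\|\dot u_c\|+\|\dot y_c\|_{H^1}+\|\dot y_c\|_{L^\infty}=o(c^{-3/2}).\tag{4.9}$$

*Moreover,*

$$c^2\dot V(c)\to\Lambda,\qquad c^3\ddot V(c)\to-2\Lambda,\qquad V(c)=J(u^*)-\frac\Lambda c+o\Big(\frac1c\Big),\tag{4.10}$$

*where*

$$\Lambda=-\int_{\mathcal C}g'(y^*)\,(F-\bar\lambda)+\int_\Sigma a_\nu\,\partial_\nu p^*\Big(\frac F2-\bar\lambda\Big).$$

*Proof.* Fix $\varepsilon>0$ and let $\xi$ be as in (2.4). Constants without a subscript do not depend on $\varepsilon$. By Lemmas 4.2 and 4.3, the terms containing $g''$ or $r_i$ are $O(1/c)$ in (4.5) and (4.7), and $O(\|h\|/c)$ in (4.6).

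*Step 1: the first derivative.* On $\mathcal N\cup\mathcal A$ we have $|s-\lambda|\le1/c$. By (1.5),

$$\int pb\theta=\int bp\,\chi(F-\bar\lambda)+\int bp\,(\lambda-F)+O(1/c).$$

The adjoint equation gives $bp\rightharpoonup\mu^*$ in $H^{-1}(\Omega)$. Green's formula in $\Omega\setminus\mathcal C$ shows that the first integral on the right tends to

$$\langle\mu^*,\chi(F-\bar\lambda)\rangle=-\int_{\mathcal C}g'(y^*)(F-\bar\lambda)+\int_\Sigma a_\nu\partial_\nu p^*\,(F-\bar\lambda).$$

In the second integral, replace $p$ by $\xi\cdot\nabla\sigma$. By (2.4), (4.2) and Lemma 2.3, the error is at most

$$C\varepsilon+C_\varepsilon\int m'|\lambda-F|=C\varepsilon+o(1).$$

By (4.3),

$$\int b(\xi\cdot\nabla\sigma)(\lambda-F)=\int\Big(\frac{\lambda^2}2\operatorname{div}\xi-\lambda\operatorname{div}(F\xi)\Big)\to-\frac12\int_{\mathcal C}\operatorname{div}(F^2\xi)=-\frac12\int_\Sigma F^2\,\xi\cdot\nu.$$

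Let $\varepsilon\to0$ and use $F^2\kappa=Fa_\nu\partial_\nu p^*$. We obtain $\int pb\theta\to\Lambda$, and hence $c\,\partial_tJ_c\to\Lambda$.

*Step 2: the mixed derivative.* In $\int pz(cm''Z+b)$, replace $p$ by $\xi\cdot\nabla\sigma$. The error is at most

$$C\varepsilon\int(cm''+b)|\nabla\sigma||z|+\frac{C_\varepsilon}c\int b|z|.$$

By (1.5) and (4.2), $\int b|\nabla\sigma||z|\le Cc^{-1/2}\|h\|$. By (4.2) and (2.7),

$$\int cm''|\nabla\sigma||z|\le\Big(\int cm''|\nabla\sigma|\Big)^{1/2}\Big(\frac1c\int c^2m''|\nabla\sigma|z^2\Big)^{1/2}\le Cc^{-1/2}\|h\|.$$

The error is therefore at most $(C\varepsilon c^{-1/2}+C_\varepsilon/c)\|h\|$.

For the main term, use (4.3) and $\nabla(Z-s)=c\nabla\zeta$:

$$\begin{aligned}\int(\xi\cdot\nabla\sigma)\,z\,(cm''Z+b)&=\int m'Z\operatorname{div}(z\xi)+\int bz\;\xi\cdot\nabla\zeta\\&=-\int(A\zeta+r_1)\operatorname{div}(z\xi)+\int(h-Az)\,\xi\cdot\nabla\zeta.\end{aligned}$$

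Polarization of (2.5) gives

$$\Big|\int A\zeta\;\xi\cdot\nabla z+Az\;\xi\cdot\nabla\zeta\Big|\le C_\varepsilon\|\zeta\|_{H^1}\|z\|_{H^1}.$$

The term $a(\zeta,z\operatorname{div}\xi)$ obeys the same bound. Thus the main term is bounded in absolute value by $C_\varepsilon(\|\zeta\|_{H^1}+1/c)\|h\|$. Using (4.8) and letting $\varepsilon\to0$, we conclude that

$$\|\partial_tJ_c'\|=o(c^{-1/2}).\tag{4.11}$$

*Step 3: the second derivative.* In $\int p(cm''Z^2+2bZ)$, replace $p$ by $\xi\cdot\nabla\sigma$. By (4.2) and (4.8), the error is at most

$$C\varepsilon+C_\varepsilon\int m'|Z|=C\varepsilon+o(1).$$

Using (4.3), (4.4) and (2.5), we find

$$\begin{aligned}\int(\xi\cdot\nabla\sigma)(cm''Z^2+2bZ)&=\int m'Z^2\operatorname{div}\xi+2c\int m'Z\;\xi\cdot\nabla\zeta\\&=\int m'Z^2\operatorname{div}\xi-cR_\xi(\zeta)-2c\int r_1\,\xi\cdot\nabla\zeta.\end{aligned}$$

This tends to zero by (4.8). Hence (4.7) and Step 1 give $c\,\partial_t^2J_c\to-\Lambda$.

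*Step 4: conclusion.* Differentiating $J_c'(u_c)=0$ gives $J_c''(u_c)\,c\dot u_c=-\partial_tJ_c'$. By (3.2) and (4.11), $\|c\dot u_c\|=o(c^{-1/2})$. Since $c\dot y_c=\zeta+L^{-1}(c\dot u_c)$, estimate (4.9) follows from (1.5) and Lemma 4.3.

Next, $c^2\dot V=c\,\partial_tJ_c\to\Lambda$, and

$$c^3\ddot V+c^2\dot V=c\,\partial_t^2J_c+c\,\partial_tJ_c'(c\dot u_c)\to-\Lambda.$$

As the sequence of parameters was arbitrary, these limits hold for $c\to\infty$. Integrating $\dot V$ from $c$ to $\infty$ completes the proof. □

**Remark 4.5.** Integrating (4.9) gives

$$\|u_{c_1}-u_{c_2}\|+\|y_{c_1}-y_{c_2}\|_{H^1}+\|y_{c_1}-y_{c_2}\|_{L^\infty}\le K\,|c_1^{-1/2}-c_2^{-1/2}|$$

with a single constant for all large $c_1,c_2$, including $\infty$. The constant in [8, Theorem 3.6] depends on a compact parameter set.

The factor $\frac12$ in $\Lambda$ comes from the transition layer at $\Sigma$. Layers of this kind are computed by matched asymptotics for penalized American options in [6].

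# 5 Model function and an example

## 5.1 Model function

The algorithm of [8, Section 6.1] fits $q_1+q_2/(c+q_3)$ to $V,\dot V,\ddot V$ at the current parameter $c$. This gives

$$q_3=-2\frac{\dot V(c)}{\ddot V(c)}-c,\qquad q_2=-\dot V(c)(c+q_3)^2,\qquad q_1=V(c)-\frac{q_2}{c+q_3}.$$

The next parameter $c_+$ solves $c_++q_3=(c+q_3)/\tau$ for a fixed $\tau\in(0,1)$.

**Corollary 5.1.** *Let Assumption R hold and $\Lambda\ne0$. For large $c$, the function $V$ is strictly increasing and strictly concave if $\Lambda>0$, and strictly decreasing and strictly convex if $\Lambda<0$. The model is then well defined, and*

$$q_3=o(c),\qquad q_2\to-\Lambda,\qquad q_1=J(u^*)+o(1/c),\qquad c_+/c\to1/\tau.$$

*Proof.* Insert (4.10) into the formulas above. □

Under these hypotheses, the orders postulated in [8, (6.5)] are therefore exact.

## 5.2 An example with negative adjoint states

Let $\Omega=B_2(0)$, $A=-\Delta$, $j(u)=\frac12\|u\|^2$, and let $\bar\lambda$ be constant. For $\varepsilon>0$ set

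$$v^*=\tfrac18\big((|x|^2-1)^+\big)^2,\qquad\xi=-2\varepsilon\,\frac{4-|x|^2}{\max(1,|x|^2)}\,x,\qquad\lambda^*=\mathbf 1_{B_1},$$
$$u^*=p^*=\xi\cdot\nabla v^*=-\varepsilon(4-|x|^2)(|x|^2-1)^+.$$

Let $y^*\in Y$ solve $-\Delta y^*=u^*-\lambda^*$. Define

$$\psi=y^*+v^*,\qquad y_d=y^*-\operatorname{div}(\nabla p^*+\lambda^*\xi),\qquad g(y)=\tfrac12\|y-y_d\|^2.$$

Then $y^*=y(u^*)$, $\mathcal C=\bar B_1$, and (3.5) holds. The field $\nabla p^*+\lambda^*\xi$ is Lipschitz, since both of its traces on $\Sigma=\partial B_1$ equal $-6\varepsilon x$. So $y_d$ is bounded. Likewise, $F=\lambda^*-u^*+\Delta v^*$ is Lipschitz and $F\ge1$. Thus $U=\Omega$ satisfies (R.i)–(R.iii).

To verify growth, let $u=u^*+h$ have state $y^*+z$ and multiplier $\lambda$. Then $\lambda-\lambda^*=h+\Delta z$ and $\|z\|_{H^1}\le C\|h\|$. Moreover, $\nabla z=\nabla v^*$ a.e. on $\{\lambda>0\}$. Hence

$$J(u)-J(u^*)-\tfrac12\|h\|^2-\tfrac12\|z\|^2=\int\lambda p^*-\int\lambda^*\xi\cdot\nabla z=\int(h+\Delta z)\,\xi\cdot\nabla z.$$

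Identity (2.5) remains valid for this Lipschitz field, which vanishes on $\partial\Omega$. The last integral is therefore bounded in absolute value by $C\varepsilon\|h\|^2$. For small $\varepsilon$, the control $u^*$ is the global minimizer and (4.1) holds. Theorem 4.4 applies, with $\Lambda=3\varepsilon|\Sigma|$.

Here $\kappa=-6\varepsilon<0$. Lemma 2.4 with $e_0=-1$ and $e=0$ shows that $p_c<0$ on all of $\mathcal N$ for large $c$. The set $\{m''>0\}\subset\mathcal N$ is open and nonempty, because $s$ is continuous, tends to $1$ in $B_1$, and tends to $-\infty$ outside $\bar B_1$. So condition (1.3) fails for every large $c$, while the path is unique and continuously differentiable.
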